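# On the constraints of the anti-Wishart distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner products of $N$ independent random vectors in $M<N$ dimensions have a singular distribution, usually written as a weight times $c=(N-M)(N-M+1)/2$ delta functions. For $N\ge M+2$ the constraints in the known formulas break down along hypersurfaces. We ask whether a better choice avoids this. For real vectors of unrestricted length, $c$ constraints can be independent at every Gram matrix of rank $M$ if and only if $N=M+1$, or $M=1$ and $N=4$ or $8$. In the last two cases we give the formula, using quaternions and octonions. In every other case we find the largest possible codimension of the set where independence fails. It is the Radon–Hurwitz number $\rho(N)$ for $M=1$; for $M\ge2$ it is 1 or 2 according as $N-M$ is even or odd. If redundant constraints are allowed, exactly $N(N+1)/2-\rho(N)$ are needed for $M=1$. For large $N=M+2$ the number is, to within one, the embedding dimension of $\mathbb{RP}^{N-1}$. For unit vectors with $M\ge2$ these answers hold with $N$ and $M$ lowered by one, so five and nine planar spins are exceptional.

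## I. Introduction

Matrices of inner products occur as sample covariances, as couplings of random magnets, and as tables of opinions in knowledge networks [1]. Let $x_1,\dots,x_N\in\mathbb R^M$ be independent with spherical densities $f_i(x_i\cdot x_i)$, and put $Y_{ij}=x_i\cdot x_j$. Wishart [2] found the density of $Y$ for Gaussian vectors and $M\ge N$. We consider the anti-Wishart case $N>M\ge1$, and write
$$k=N-M,\qquad c=k(k+1)/2 .$$
The matrix $Y$ then lies in the manifold $\mathcal M$ of positive semidefinite matrices of rank $M$, which has codimension $c$ among symmetric matrices.

Uhlig [3] gave the Gaussian density on $\mathcal M$ in spectral coordinates. Yu and Zhang [4], for general $f_i$, and Janik and Nowak [5], for Gaussian vectors, expressed the distribution through the matrix elements:
$$P(Y)=w(Y)\,\delta(g_1(Y))\cdots\delta(g_c(Y)). \tag{1}$$
Their constraints $g_i$ are built from minors and depend on an ordering of the vectors, which Yu and Zhang describe as a choice of gauge.

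This choice has a cost. For $N=3$ and $M=1$ the constraints of [4] are
$$Y_{11}Y_{22}-Y_{12}^2,\qquad Y_{22}Y_{33}-Y_{23}^2,\qquad Y_{22}Y_{13}-Y_{12}Y_{23}.$$
At $x_2=0$ all three differentials are multiples of $dY_{22}$. The constraints there detect only one of the three directions in which a matrix can leave $\mathcal M$. The formula of [5] divides by a minor that vanishes on a hypersurface. Yet the Gaussian distribution is smooth and positive on all of $\mathcal M$. Is there a formula (1) that works everywhere? If not, how small can the bad set be, and how many extra constraints remove it?

To make this precise, call $g=(g_1,\dots,g_m)$ a *system of $m$ constraints* if it is $C^1$ on a neighborhood of $\mathcal M$ and vanishes on $\mathcal M$. Its *singular set* $\mathrm{Sing}(g)$ consists of the points of $\mathcal M$ where $dg$ has rank less than $c$. For $m=c$, the product of delta functions is a smooth positive measure on $\mathcal M$ away from this set. Codimension means Hausdorff codimension in $\mathcal M$. If $N$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, put $\rho(N)=8a+2^b$.

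**Theorem 1.** *A system of $c$ constraints without singular points exists if and only if $k=1$ or $(N,M)\in\{(4,1),(8,1)\}$. In all other cases the largest possible codimension of the singular set is*
$$h=\begin{cases}\rho(N),& M=1,\\ 1,& M\ge2,\ k\text{ even},\\ 2,& M\ge 2,\ k\text{ odd}.\end{cases}$$
*In every case the optimum is attained by polynomials with no positive semidefinite common zero of rank greater than $M$.*

**Theorem 2.** *Let $M=1$ and $N=2,4$ or $8$. Let $J_1,\dots,J_{N-1}$ be the matrices of left multiplication by the imaginary complex, quaternion or octonion units. On the nonzero positive semidefinite matrices,*
$$P(Y)=\Big[\prod_{i=1}^N f_i(Y_{ii})\Big]\,(\mathrm{Tr}\,Y)^{N(N-2)/2}\prod_{1\le a\le b<N}\delta\Big(\tfrac12\mathrm{Tr}\,J_a^TYJ_bY\Big), \tag{2}$$
*and these constraints have no singular point.*

Let $\mu(N,M)$ be the least number of constraints in a system without singular points. Let $E(n)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^n$ embeds smoothly.

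**Theorem 3.**

(a) *$\mu\le c+Mk$. Equality holds if $N\equiv\pm M$ modulo the least power of two that is at least $2M$.*

(b) *If $N\equiv r\pmod{2^s}$ with $M\le r\le 2^s-M$, then*
$$\mu\ge c+M(N-r)-M(M-1)/2 .$$
*Hence, for fixed $M$, $\mu-c\sim MN$ along a set of integers $N$ of density one.*

(c) *$\mu(N,1)=N(N+1)/2-\rho(N)$.*

(d) *For all sufficiently large $N$, $E(N-1)\le\mu(N,N-2)\le E(N-1)+1$. In particular $\mu(N,N-2)=2N-O(\log N)$, although $c=3$.*

Yu and Zhang also allow spins of fixed length. For unit vectors we make the same definitions in the affine space of symmetric matrices with unit diagonal.

**Theorem 4.** *For unit vectors and $N>M\ge2$, Theorems 1 and 3 hold with $(N,M)$ replaced by $(N-1,M-1)$. In particular, $c$ constraints without singular points exist exactly when $N=M+1$ or $(N,M)\in\{(5,2),(9,2)\}$.*

The complex ensemble of [5] has no such exceptions.

**Theorem 5.** *For positive semidefinite Hermitian matrices of rank $M$, whose real codimension is $k^2$, a system of $k^2$ real constraints without singular points exists only for $k=1$. For $k\ge2$ the largest possible real codimension of the singular set is 2 for even $k$ and 4 for odd $k$.*

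The next section sets up notation and states two lemmas that turn these questions into questions about one vector bundle. Section III proves the theorems. The lemmas are proved in the appendix.

## II. Two Lemmas

Let $\mathbb G$ be the Grassmannian of orthogonal projectors $\Pi$ of rank $k$ on $\mathbb R^N$. Its dimension is $Mk$. For $Y\in\mathcal M$, let $\Pi(Y)$ be the projector onto $\ker Y$. The tangent and normal spaces of $\mathcal M$ at $Y$ depend only on $\Pi=\Pi(Y)$:
$$\mathcal T_\Pi=\{Z=Z^T:\ \Pi Z\Pi=0\},\qquad \nu_\Pi=\{Z=Z^T:\ \Pi Z\Pi=Z\}.$$
Thus $\nu$ is the symmetric square of the bundle $\operatorname{ran}\Pi$. A system $g$ is nonsingular at $Y$ exactly when $dg$ is injective on $\nu_{\Pi(Y)}$.

Write $\underline m$ for the trivial bundle of rank $m$, $\tau$ for the bundle $\ker\Pi=\operatorname{ran}Y$, and $N\tau$ for the sum of $N$ copies of $\tau$. Put $L=N(N+1)/2$. The map $x\otimes u\mapsto xu^T+ux^T$ sends $\tau\otimes\mathbb R^N$ onto $\mathcal T$ with kernel $\Lambda^2\tau$. Therefore
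$$\nu\oplus\mathcal T=\underline L,\qquad \mathcal T\oplus\Lambda^2\tau\cong N\tau . \tag{3}$$

Finally, let $\sigma_j(Y)$ be the sum of the principal minors of order $j$. A positive semidefinite matrix has rank at most $M$ exactly when $\sigma_{M+1}$ vanishes.

**Lemma 1.** *Let $A_1,\dots,A_m$ be matrix-valued polynomial functions of $\Pi$. There is a polynomial system $g$ that is singular at $Y$ exactly when the functionals*
$$Z\mapsto\mathrm{Tr}\,A_i(\Pi)Z,\qquad \Pi=\Pi(Y),$$
*have a nonzero common zero in $\nu_\Pi$. If $A_1=I$, one may take $g_1=\sigma_{M+1}$. Moreover, $\mu$ is the least $m$ such that $\nu$ is isomorphic to a subbundle of $\underline m$.*

**Lemma 2.** *Suppose that $\nu$ is nontrivial over a compact submanifold $K\subset\mathbb G$ of dimension $h$. Then the singular set of every system of $c$ constraints is nonempty and has codimension at most $h$.*

The lower bounds in both lemmas use the constraints only near matrices with $\mathrm{Tr}\,Y<1$. We will need this for unit vectors.

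## III. Derivation

We use standard facts on vector bundles [6]. In particular, two stably isomorphic real bundles of the same rank are isomorphic if that rank exceeds the dimension of the base. We also use the following classical results.

- **Hurwitz and Radon** (see [6]). There are real $N\times N$ matrices $J_0=I,J_1,\dots,J_{\rho(N)-1}$ such that $J(u)=\sum u_aJ_a$ satisfies $J(u)^TJ(u)=|u|^2I$. For a unit vector $x$, the vectors $J_ax$ are orthonormal.
- **Adams** [7]. The sphere $S^{N-1}$ has at most $\rho(N)-1$ pointwise independent vector fields. The sum of $N$ copies of the tautological line over $\mathbb{RP}^n$ is stably trivial if and only if $n<\rho(N)$.

Note that $\rho(N)<N$ unless $N=1,2,4,8$.

### The exceptional formula

We first prove Theorem 2. Put $g_{ab}=\frac12\mathrm{Tr}\,J_a^TYJ_bY$ for $a,b\ge1$. These $J_a$ are antisymmetric, so at $Y=xx^T$ we have $g_{ab}=0$ and
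$$dg_{ab}=(J_ax)^T\,dY\,(J_bx). \tag{4}$$
The vectors $J_ax$ form an orthogonal basis of $x^\perp=\ker Y$. Hence the system has no singular point.

If $Y$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$, then
$$\sum_a g_{aa}=\tfrac12\sum_{i,j}\lambda_i\lambda_j\sum_a(u_i\cdot J_au_j)^2=\sigma_2(Y).$$
So the constraints have no positive semidefinite common zero of rank greater than one.

It remains to find the weight. The map $x\mapsto(Y_{11},\dots,Y_{1N})$ is two-to-one where $x_1\neq0$, with Jacobian $2|x_1|^N$. There the image of Lebesgue measure is
$$Y_{11}^{-N/2}\prod_{2\le i\le j}\delta\big(Y_{ij}-Y_{1i}Y_{1j}/Y_{11}\big).$$
At $x=te_1$ these constraints have differentials $dY_{ij}$. The linear map from them to the differentials (4) has determinant $\pm t^{2c}$. Passing to the $g_{ab}$ therefore gives the weight
$$|t|^{2c-N}=(\mathrm{Tr}\,Y)^{N(N-2)/2}$$
at this point.

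Any $x\ne0$ takes the form $te_1$ in a suitable orthonormal basis. Such a change of basis preserves Lebesgue measure in $x$ and in $Y$, and it preserves the properties of the $J_a$ that we used. Multiplying by $\prod f_i(Y_{ii})$ proves (2).

### Singularities that cannot be removed

For $k=1$ the single constraint $\det Y=\sigma_{M+1}$ is nonsingular by Lemma 1. In each remaining case of Theorem 1 we exhibit a submanifold $K$ for Lemma 2.

*Even $k$.* Let $\ell$ run over the lines of a fixed plane, and take $\operatorname{ran}\Pi=\ell\oplus\mathbb R^{k-1}$. Over this circle, $\nu$ is the sum of $(k-1)\ell$ and a trivial bundle. It is nonorientable because $k-1$ is odd.

*Odd $k\ge3$ and $M\ge2$.* Write $\mathbb R^N=\mathbb C^2\oplus\mathbb R^{k-2}\oplus\mathbb R^{M-2}$. Let $\ell$ run over the complex lines of $\mathbb C^2$, and take $\operatorname{ran}\Pi=\ell\oplus\mathbb R^{k-2}$. The real symmetric square of $\ell$ is $\underline1\oplus(\ell\otimes_{\mathbb C}\ell)$. Over this two-sphere,
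$$w_2(\nu)=2c_1(\ell)+(k-2)c_1(\ell)\ne0\pmod 2 .$$

*$M=1$ and $N\ne2,4,8$.* Here $\mathbb G=\mathbb{RP}^{N-1}$, and (3) reads $\nu\oplus N\tau\cong\underline L$. Take a linear subspace $K=\mathbb{RP}^{\rho(N)}$. By Adams' theorem $N\tau$ is not stably trivial over $K$, so $\nu$ is nontrivial there.

### Optimal constraints

We now give $c$ functionals, polynomial in $\Pi$, that are independent on $\nu_\Pi$ outside an algebraic set of codimension at least $h$. The map $Y\mapsto\Pi(Y)$ is a submersion, so Lemma 1 turns them into optimal systems.

*Even $k$.* Take $e_a^TZe_b$ for $a\le b\le k$. These are independent whenever $\Pi e_1,\dots,\Pi e_k$ are independent. This fails only on a proper algebraic subset.

*Odd $k\ge3$.* Write $\Pi=UU^T$, where $U$ has $k$ orthonormal columns. Let $n_j$ be the determinant of rows $1,\dots,k-1,j$ of $U$. The vector $n$ lies in $\operatorname{ran}\Pi$, and its first $k-1$ coordinates vanish. It is defined only up to sign, but every product $n_in_j$ is a minor of $\Pi$.

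Put $z=n_k+\mathrm i\,n_{k+1}$, and take
$$\mathrm{Tr}\,Z,\qquad e_a^TZe_b\quad(a\le b<k),\qquad z\,(e_{2a-1}+\mathrm i\,e_{2a})^TZn\quad\Big(1\le a\le\frac{k-1}2\Big). \tag{5}$$
Counting real and imaginary parts, these are $c$ functionals, and they are polynomial in $\Pi$.

Suppose $z\ne0$. Then $\Pi e_1,\dots,\Pi e_{k-1},n$ is a basis of $\operatorname{ran}\Pi$. If the functionals (5) vanish on $Z\in\nu_\Pi$, each $Ze_a$ with $a<k$ is orthogonal to this basis and so is zero. Thus $Z$ is a multiple of $nn^T$, and the trace condition gives $Z=0$. The set $z=0$ has codimension at least two, because $n_k$ and $n_{k+1}$ are distinct irreducible polynomials in the entries of a general $N\times k$ matrix.

*$M=1$.* Write $I-\Pi=xx^T$ and put $u_a=x\cdot J_ae_1$ for $0\le a<\rho(N)$. Take
$$(J(u)e_a)^T\,Z\,(J(u)e_b),\qquad 2\le a\le b\le N. \tag{6}$$
These are quadratic forms in $x$, hence polynomial in $\Pi$.

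If $u\ne0$, the vectors $J(u)e_a$ with $a\ge2$ span the hyperplane orthogonal to $J(u)e_1$. This hyperplane does not contain $x$, since $x\cdot J(u)e_1=|u|^2$. As $Zx=0$, the vanishing of (6) forces $Z=0$. The set $u=0$ has codimension $\rho(N)$.

The list (5) contains the trace. The other two lists have the form $v_a^TZv_b$, where the $\Pi v_a$ form a basis of $\operatorname{ran}\Pi$. If $G$ is the Gram matrix of this basis, then
$$\mathrm{Tr}\,Z=\sum_{a,b}(G^{-1})_{ab}\,v_a^TZv_b .$$
The diagonal entries of $G^{-1}$ are positive, so one diagonal functional may be replaced by the trace. We can therefore always include $\sigma_{M+1}$ among the constraints. This proves Theorem 1.

### Redundant constraints

We turn to Theorem 3, using the description of $\mu$ in Lemma 1.

(a) The symmetric matrices of rank at most $k$ form a cone of dimension $c+Mk$. The kernel of a generic linear map to $\mathbb R^{c+Mk}$ meets this cone only at zero. Such a map is injective on every $\nu_\Pi$, which proves the upper bound.

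For equality we follow the parity argument of Falikman, Friedland and Loewy [8]. They show that, under the stated congruence, the complex projective variety of symmetric matrices of rank at most $N-M$ has odd degree. Its dimension is $D=c+Mk-1$. A generic real linear space of codimension $D$ therefore meets it transversally in an odd number of real points, all of rank $k$.

The projective bundle $\mathbb P(\nu)$ is a closed $D$-manifold, and its map to the real variety is a diffeomorphism over the matrices of rank $k$. So its tautological line $\lambda$ satisfies $w_1(\lambda)^D\ne0$. An inclusion $\nu\subset\underline m$ gives a map $\mathbb P(\nu)\to\mathbb{RP}^{m-1}$ that pulls the tautological line back to $\lambda$. Hence $m-1\ge D$.

(b) Suppose $\nu\oplus\eta\cong\underline m$. By (3), the total Stiefel–Whitney classes satisfy
$$w(\tau)^N=w(\eta)\,w(\Lambda^2\tau).$$
The right side vanishes above degree $m-c+M(M-1)/2$.

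Let $t_1,\dots,t_M$ be the formal roots of $w(\tau)$. The Schur polynomials $s_\lambda(t)$ with $\lambda_1\le k$ form a basis of $H^*(\mathbb G;\mathbb F_2)$, and the others vanish. The dual Cauchy and Jacobi–Trudi identities [9] give
$$\prod_{i=1}^M(1+t_i)^N=\sum_\lambda\det\left[\binom N{\lambda_i-i+j}\right]_{i,j\le M}s_\lambda(t).$$
Take $\lambda_1=\dots=\lambda_M=N-r\le k$. Since $0<r+i-j<2^s$, Lucas' theorem shows that its coefficient is
$$\det\left[\binom N{r+i-j}\right]\equiv\det\left[\binom r{r+i-j}\right]=1\pmod2 .$$
The last matrix is triangular with unit diagonal. Thus $w(\tau)^N$ is nonzero in degree $M(N-r)$, which proves the inequality.

For $2^s\ge2M$, the hypothesis excludes only $2M-1$ residue classes modulo $2^s$. Letting $s$ grow slowly with $N$, and using (a), gives the statement about density one.

(c) The case $N=2$ is Theorem 2, so let $N\ge3$. Sections of $N\tau$ over $\mathbb{RP}^{N-1}$ are odd maps $S^{N-1}\to\mathbb R^N$. The maps $x\mapsto J_ax$ give a splitting $N\tau\cong\eta\oplus\underline{\rho}$, with $\rho=\rho(N)$. By (3), $\nu\oplus\eta$ is stably trivial. Its rank is $L-\rho\ge N(N-1)/2>N-1$, so it is trivial. Hence $\mu\le L-\rho$.

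For odd $N$ the reverse inequality is part of (a). For even $N$, suppose $\nu\oplus\eta'\cong\underline{L-p}$ with $p\ge1$. Then $N\tau$ and $\eta'\oplus\underline p$ are stably isomorphic of rank $N$, hence isomorphic. We obtain $p$ pointwise orthonormal odd maps $v_1,\dots,v_p:S^{N-1}\to S^{N-1}$.

The maps $v_2,\dots,v_p$ are independent sections of $v_1^*TS^{N-1}$, and $v_1$ has odd degree by Borsuk's theorem. The clutching class of the tangent bundle of an odd-dimensional sphere has order at most two [10, §23]. Thus $v_1^*TS^{N-1}\cong TS^{N-1}$, and Adams' theorem gives $p\le\rho$.

(d) Put $n=N-1$. We use three results.

- **Haefliger** [11]. Let $V$ be a closed $n$-manifold and $2m\ge3(n+1)$. Suppose there is a continuous map from ordered pairs of distinct points of $V$ to $S^{m-1}$ that changes sign when the points are exchanged. Then $V$ embeds smoothly in $\mathbb R^m$.
- **Haefliger and Hirsch** [12]. Let a vector bundle of rank $r$ have a base of dimension less than $2(m-r)-1$. If its sphere bundle has a fiberwise odd map to $S^{m-1}$, the bundle embeds in $\underline m$.
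- **Davis** [13]. If $\alpha(j)$ is the number of ones in the binary expansion of $j$, then $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$. With Whitney's bound $E(n)\le2n$, this gives $E(n)=2n-O(\log n)$.

Let $P_\ell$ be the projector onto a line $\ell$. For distinct lines, $P_\ell-P_{\ell'}$ is a nonzero vector in the fiber of $\nu$ over the plane $\ell+\ell'$. An inclusion $\nu\subset\underline m$ therefore supplies the map in Haefliger's theorem, and
$$E(n)\le\max\{m,\lceil3(n+1)/2\rceil\}.$$
For large $n$, Davis' bound turns this into $E(n)\le m$.

Conversely, let $F:\mathbb{RP}^n\to\mathbb R^{E(n)}$ be an embedding. Split $\nu=\underline1\oplus\nu_0$, where $\nu_0$ is the traceless part, of rank two. Each element of $\nu_0$ with operator norm one is uniquely $P_\ell-P_{\ell'}$ with $\ell\perp\ell'$. Sending it to the direction of $F(\ell)-F(\ell')$ is an odd map. The base has dimension $2n-2$, so for large $n$ the theorem of Haefliger and Hirsch embeds $\nu_0$ in $\underline{E(n)}$. Hence $\mu\le E(n)+1$.

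### Spins of fixed length

For $Y$ with unit diagonal, put $y_j=Y_{1j}$ and form the Schur complement
$$W_{ij}=Y_{ij}-y_iy_j,\qquad 2\le i,j\le N .$$
The map $Y\mapsto W$ is polynomial, has finite fibers, and acts between spaces of equal dimension. The matrix $Y$ is positive semidefinite exactly when $W$ is, and $\operatorname{rank}Y=\operatorname{rank}W+1$. So the Gram matrices of rank $M$ form the preimage of the manifold $\mathcal M'$ belonging to $(N-1,M-1)$.

The map is transverse to $\mathcal M'$. Indeed, let $Z$ be normal to $\mathcal M'$ at $W$ and orthogonal to the image of the differential. Varying the $Y_{ij}$ shows that $Z$ is diagonal, and varying $y_j$ then gives $Z_{jj}y_j=0$. If $Z_{jj}\ne0$, then $e_j\in\ker W$, so $1-y_j^2=W_{jj}=0$. This contradicts $y_j=0$, and hence $Z=0$.

Consequently $g(W(Y))$ is singular exactly where $g$ is. For polynomial $g$, the finiteness of the fibers shows that the singular set does not grow in dimension. All our constructions therefore transfer.

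In the other direction, the region where all $y_j>0$ is mapped diffeomorphically onto the set where all $W_{jj}<1$. This set contains every $W\in\mathcal M'$ with $\mathrm{Tr}\,W<1$. The lower bounds therefore transfer too, which proves Theorem 4.

For uniform planar spins we can also write the formula. With angles $\theta_j$ measured from $x_1$, we have $y_j=\cos\theta_j$ and $W=ss^T$, where $s_j=\sin\theta_j$. For each choice of the signs of the $y_j$, the measure is $\prod ds_j/(2\pi|y_j|)$, and the Jacobian of $Y\mapsto W$ is $\prod 2|y_j|$. For $N=3,5,9$, formula (2) thus gives the law of the off-diagonal elements, on positive semidefinite matrices with $W\neq0$:
$$P(Y)=\pi^{1-N}\,(\mathrm{Tr}\,W)^{(N-1)(N-3)/2}\prod_{1\le a\le b\le N-2}\delta\Big(\tfrac12\mathrm{Tr}\,J_a^TWJ_bW\Big).$$

### Complex vectors

Both lemmas hold for Hermitian matrices, with adjoints in place of transposes in their proofs. For $k=1$ the determinant is again nonsingular.

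For even $k$, take $\operatorname{ran}\Pi=\ell\oplus\mathbb C^{k-1}$ with $\ell\in\mathbb{CP}^1$. Then $w_2(\nu)=(k-1)c_1(\ell)\ne0$ modulo 2. The entries of the leading $k\times k$ block of $Z$ are independent off a complex hypersurface. So the optimal codimension is two.

For odd $k\ge3$, let $\ell$ run over a linear $\mathbb{CP}^2$ of lines in $\mathbb C^{k+1}$, and let $\operatorname{ran}\Pi$ be the orthogonal complement of $\ell$ in $\mathbb C^{k+1}$. The Hermitian matrices on $\mathbb C^{k+1}$ split as $\nu\oplus\mathrm{Hom}(\ell,\ell^\perp)\oplus\underline1$. Thus $\nu\oplus(k+1)\bar\ell$ is stably trivial, and
$$p_1(\nu)=-(k+1)c_1(\ell)^2\ne0 .$$
The codimension is therefore at most four.

To attain four, define $n$ as before and put $q_a=e_a^*Zn$. Keep the trace and the leading $(k-1)\times(k-1)$ block, and replace the last group in (5) by
$$\bar n_kq_{2a-1}+n_{k+1}\bar q_{2a},\qquad \bar n_{k+1}q_{2a-1}-n_k\bar q_{2a}.$$
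These involve $n$ only through the minors $n_i\bar n_j$ of $\Pi$. They determine $q_{2a-1}$ and $q_{2a}$ unless $n_k=n_{k+1}=0$, a set of real codimension at least four. The argument after (5) now proves Theorem 5.

We close with a note on related work. Radon–Hurwitz numbers and characteristic classes have long been used to bound *linear* spaces of matrices with restricted rank or spectrum [8,14,15]. The rank problems there correspond to constant matrices $A_i$ in Lemma 1, whereas arbitrary constraints let the $A_i$ vary with $\Pi$. The passage from pairs of lines to embeddings of projective space, used in Theorem 3(d), also underlies the work of González and Landweber on motion planning [16]. Barile [17] counted the equations needed to define symmetric determinantal varieties as sets over algebraically closed fields, with no condition on their differentials.

We have not determined $\mu(N,M)$ for every pair. By Theorem 3(d), doing so would determine the embedding dimension of every large real projective space to within one.

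## Appendix

**Proof of Lemma 1.** Put
$$Q(Y)=\sum_{j=0}^M(-1)^j\sigma_{M-j}(Y)\,Y^j .$$
On an eigenvector of $Y$, this matrix acts as the $M$th elementary symmetric function of the other $N-1$ eigenvalues. So on $\mathcal M$ we have $Q=\sigma_M\Pi$, with $\sigma_M>0$, and $QY=YQ=0$. It follows that, on $\mathcal M$,
$$QYQ=0,\qquad d(QYQ)=\sigma_M^2\,\Pi\,dY\,\Pi .$$
Let $p$ bound the degrees of the $A_i$, and define
$$g_i(Y)=\sigma_M^p\,\mathrm{Tr}\big[A_i(Q/\sigma_M)\,QYQ\big].$$
These are polynomials vanishing on $\mathcal M$. For $Z\in\nu_\Pi$ they satisfy $dg_i(Z)=\sigma_M^{p+2}\,\mathrm{Tr}\,A_i(\Pi)Z$, which proves the first assertion. Since $Y$ and $Z$ have orthogonal ranges, $d\sigma_{M+1}(Z)=\sigma_M\mathrm{Tr}\,Z$, which proves the second.

An inclusion $\nu\subset\underline m$ is given by continuous functions $A_i(\Pi)$. Since $\mathbb G$ is compact, sufficiently close polynomial approximations are still injective on every fiber. They give a system of $m$ constraints without singular points. Conversely, the differentials of such a system at the matrices $(I-\Pi)/(2M)$, which have trace $1/2$, embed $\nu$ in $\underline m$. ∎

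**Proof of Lemma 2.** Let $\mathcal O$ be the open set of invertible matrices $B$ with $\mathrm{Tr}\,BB^T<1$. Consider
$$\Phi:\mathcal O\times K\to\mathcal M,\qquad \Phi(B,\Pi)=B(I-\Pi)B^T .$$
Its values have trace less than one. It is a submersion because $GL_N$ acts transitively on $\mathcal M$.

The map $Z\mapsto B^{-T}ZB^{-1}$ identifies $\nu_\Pi$ with the normal space at $\Phi(B,\Pi)$. If for some $B$ the system $g$ were nonsingular on all of $\Phi(B,K)$, then $dg$ would trivialize $\nu$ over $K$. Therefore $\Phi^{-1}(\mathrm{Sing}\,g)$ projects onto $\mathcal O$, and its Hausdorff dimension is at least $N^2$.

Put $d=\dim\mathcal M$. Locally this preimage is the product of a piece of $\mathrm{Sing}\,g$ with a cube of dimension $N^2+h-d$. Hence $\dim\mathrm{Sing}\,g\ge d-h$. ∎
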